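# Constrained Reinforcement Learning Beyond the Initial State: ω-Regular Constraints after Every History and Approximate PCTL\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained reinforcement learning with ω-regular specifications bounds probabilities at the initial state only. Many requirements must instead hold again after every history. Such requirements are expressed in the logics PCTL and PCTL\*, whose exact synthesis and satisfiability problems are undecidable. We show that an arbitrarily small tolerance on the probability thresholds removes this obstruction.

For a finite MDP and deterministic parity automata with $n$ states in total, policies with $|S|^{O(n^2)}(n/\epsilon)^{O(n^3)}$ memory states suffice to optimise an ω-regular objective under ω-regular constraints at every history, up to tolerance $\epsilon$. Probability-one constraints are met exactly. For fixed automata, such policies can be computed in time polynomial in the MDP and $1/\epsilon$. They can also be learned from polynomially many generative-model samples, given a lower bound on the positive transition probabilities.

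For PCTL\*, we give an algorithm that either refutes a formula or satisfies it with all thresholds below one lowered by $\epsilon$. In synthesis, nested operators are evaluated given the policy's memory. For PCTL, this approximate satisfiability problem is EXPTIME-complete.

## 1 Introduction

Constrained Markov decision processes let an agent optimise one criterion while keeping another above a threshold. Wagner, Witzman & Ong replace both criteria by ω-regular specifications. They show that mixtures of two finite-memory policies are optimal, and that near-optimal policies can be learned from a generative model.

Their constraint concerns one probability, measured at the start. It gives no guarantee after an unlikely history, or once the coin of a mixture has been tossed. Safety requirements often have a different form: *whenever* the battery is low, the agent must *from there* recharge with probability at least 0.99. Requirements of this form, and their nestings, are the subject of probabilistic computation tree logic (PCTL) and its extension PCTL\* (Hansson & Jonsson, 1994; Baier & Katoen, 2008).

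For these logics, exact synthesis is undecidable (Brázdil et al., 2006), and so is satisfiability (Chodil & Kučera, 2024). Learning algorithms, however, only aim at approximate feasibility. This raises the question of whether the approximate problem is solvable. Rounding probabilities does not answer it, because an ω-regular obligation can stay open for an unbounded time while rounding errors accumulate.

In this work, we show that it is solvable, with a memory bound that does not depend on the transition probabilities.

| Specification | Exact problem | With tolerance $\epsilon$ (this paper) |
|---|---|---|
| Fixed ω-regular constraints at every history | not addressed here | time polynomial in the MDP and $1/\epsilon$ |
| PCTL satisfiability | undecidable | EXPTIME-complete |
| PCTL\* satisfiability | undecidable | decidable, with finite models |
| Synthesis for a fixed PCTL\* formula, evaluated given the policy's memory | not addressed here | time polynomial in the MDP and $1/\epsilon$ |

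Table 1: The tolerance lowers thresholds below 1 by $\epsilon$ and leaves probability-one requirements unchanged.

**Contributions.**

- We prove that every policy has a small replacement which reproduces, at each of its nodes, the acceptance probabilities of some node of the original up to $\epsilon$ (Theorem 5).
- We give a planning algorithm for ω-regular constraints at every history (Theorem 6), and a learning algorithm under a generative model with a known minimum transition probability (Theorem 7).
- We extend the memory bound and the planning algorithm to PCTL\* (Theorem 8 and Corollary 9).

**Related Work.** Constraints at the initial state are handled by occupancy-measure linear programs (Etessami et al., 2008; Forejt et al., 2011; Wagner et al.). Zhang et al. (2022) study reward constraints that must hold at all times.

Decidability results for probabilistic branching-time logics restrict the formula or the policy. Qualitative PCTL satisfiability is decidable (Brázdil et al., 2008). So are satisfiability with a given bound on the model (Bertrand et al., 2012) and PCTL\* synthesis with memory fixed in advance (Baumgartner et al., 2018). Ohlmann et al. (2025) give value iteration for a safety fragment. Bordais et al. (2022) show that exact synthesis remains undecidable for bounded-window properties enforced along the whole run. We know of no earlier memory bound or decision procedure for approximate PCTL or PCTL\* in full.

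Our proofs borrow several standard devices:

- promised probabilities as memory (Chen et al., 2013);
- commitment to an acceptance condition (Courcoubetis & Yannakakis, 1995);
- ordering automaton runs by age, as in appearance records (Gurevich & Harrington, 1982);
- iterated maximal-support flows (Kosaraju & Sullivan, 1988).

The new ingredient is a nested system of conserved flows whose error is independent of how long obligations remain open.

## 2 Problem Statement

Let $\mathcal M=(S,A,\mathrm{Act},s_0,P)$ be a finite MDP whose states are labelled by atomic propositions. Algorithmic inputs are rational, and throughout $0<\epsilon\le1/2$. We identify a policy with the Markov chain that it induces.

**Definition 1.** A *policy* is a countable Markov chain $\pi=(V,K,v_0)$, with every node reachable from $v_0$, together with a map $\sigma:V\to S$ such that $\sigma(v_0)=s_0$. For every node $v$ there must be a distribution $\alpha_v$ on $\mathrm{Act}(\sigma(v))$ with

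$$K(v,\sigma^{-1}(s'))=\sum_a\alpha_v(a)P(s'\mid\sigma(v),a)\qquad(s'\in S).$$

To execute $\pi$ at $v$, play $a\sim\alpha_v$, observe $s'$, and draw the next node from $K(v,\cdot)$ conditioned on $\sigma=s'$. Thus $V$ serves as memory. A randomised history-dependent policy is the special case in which the nodes are its histories of positive probability.

**Constraints after Every History.** Write $\mathbb P_v[L]$ for the probability that the run *starting at* $v$ belongs to $L$. Given ω-regular languages $L_0,\dots,L_I$ and thresholds $p_i:S\to[0,1]$, we study

$$\max_\pi\ \mathbb P_{v_0}[L_0]\quad\text{s.t.}\quad \mathbb P_v[L_i]\ge p_i(\sigma(v))\ \text{ for all }v\in V,\ 1\le i\le I.\tag{C-Always}$$

Constraints that hold at every node also hold after every state-action history of positive probability, by averaging over the current node. Hence the problem is unchanged if it is stated for history-dependent policies.

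**Definition 2.** A policy is *$\epsilon$-approximately feasible and optimal* if:

1. it meets every constraint up to $\epsilon$, and exactly wherever the threshold is 1;
2. its objective value is at least that of every feasible policy, minus $\epsilon$.

### 2.1 Expressivity

A constraint at the start is recovered by using a fresh initial state and setting its threshold to 0 at all other states.

**Example 3.** Let $L_1$ require reaching a charger within two steps, with threshold 0.99 at low-battery states and 0 elsewhere. This bounds the risk of each low-battery episode. A bound at the start on the probability that *all* episodes end well is different. It permits abandoning rare episodes, and it is infeasible if infinitely many episodes occur and each carries a fixed positive risk.

**Example 4.** Consider a state where the agent may wait or quit, and from which a target is unreachable. The promise "reach the target with probability 1/2" is consistent with every one-step equation if the agent waits forever. If errors of size $\eta$ are allowed at each step, the promise can even drift to 0 before the agent quits. Local consistency therefore certifies nothing, however fine the rounding.

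## 3 Planning and Optimal Policies

For use in Section 5, we allow each node to carry a colour from a finite set $\Gamma$. Put $\Sigma:=S\times\Gamma$, and let $o(v)\in\Sigma$ be the state and colour of $v$. For Problem (C-Always), $\Gamma$ is a singleton.

Fix a deterministic parity automaton over $\Sigma$ with state set $Q$, $n:=|Q|$, transitions $q\mapsto q\cdot o$, and priorities $\Omega:Q\to\{0,\dots,n\}$. The *limit priority* of a run is the largest priority it sees infinitely often, and the run accepts if this is even. Several specifications are combined by disjoint union. We add a sink state $\top$ if there is none.

Let $x_v(q)$ be the probability that the automaton, started in $q$, accepts the word generated from $v$. Then

$$x_v(q)=\sum_{v'}K(v,v')\,x_{v'}(q\cdot o(v)).\tag{1}$$

A policy $\pi'$ with nodes $V'$ and values $x'$ is an *$\epsilon$-shadow* of $\pi$ if some map $h:V'\to V$ preserves $o$ and the initial node, and satisfies

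$$|x'_u(q)-x_{h(u)}(q)|\le\epsilon,\qquad x_{h(u)}(q)\in\{0,1\}\ \Rightarrow\ x'_u(q)=x_{h(u)}(q)$$

for all $u$ and $q$.

**Theorem 5 (Small Policies).** *Every policy has an $\epsilon$-shadow with at most*

$$N(\epsilon)=|\Sigma|^{O(n^2)}(n/\epsilon)^{O(n^3)}$$

*nodes. The bound does not depend on the actions or the transition probabilities.*

**Theorem 6 (Planning).** *There is an algorithm that either correctly reports that Problem (C-Always) is infeasible, or returns an $\epsilon$-approximately feasible and optimal policy with at most $N(\epsilon)$ nodes. Its running time is polynomial in the input size and $N(\epsilon)$.*

The proofs, in Section 7, first replace the policy by a finite shadow of uncontrolled size. They then merge its nodes into boundedly many *labels*, weighting transitions by expected visit counts. Three features keep the error small.

**Ages.** Open automaton runs are listed by age. The stretches during which the oldest $i$ runs remain open and distinct are nested in $i$. A label is a stack recording how each current stretch began, so merging inside a stretch does not disturb the enclosing ones.

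**Anchors.** The acceptance probabilities of these older runs form a bounded martingale. We record them precisely only after they have moved by a fixed amount, which happens boundedly often in expectation.

**Conservation.** Between two such records, both probability mass and promised acceptance mass are conserved exactly. A cut argument then bounds the error in terms of the number of labels at that level of the stack, whatever the time spent there.

The conservation laws are linear, which gives the planning algorithm.

## 4 Model-Based Reinforcement Learning Algorithm

Suppose now that $P$ is unknown but can be sampled at any state-action pair. Some prior information is necessary even without constraints (Yang et al., 2022). Like Wagner et al., we assume a known lower bound $p_{\min}$ on the positive transition probabilities.

**Algorithm 1** Reinforcement Learning for Problem (C-Always)

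1. Sample every state-action pair $B$ times and form the empirical MDP $\widehat{\mathcal M}$.
2. Lower each threshold below 1 by $\epsilon/2$, stopping at 0.
3. Run the algorithm of Theorem 6 on $\widehat{\mathcal M}$ with tolerance $\epsilon/4$.
4. Return its action distributions and memory updates, or its report of infeasibility.

**Theorem 7 (PAC Guarantee).** *Suppose Problem (C-Always) is feasible, and let $\delta\in(0,1/2)$. With*

$$B=O\!\left(\frac{n^2N(\epsilon/4)^2}{\epsilon^2p_{\min}}\log\frac{|S||A|}{\delta}\right),$$

*Algorithm 1 returns an $\epsilon$-approximately feasible and optimal policy with probability at least $1-\delta$.*

For fixed automata, the bound is polynomial in $|S|$, $1/\epsilon$ and $1/p_{\min}$. No feasibility margin is needed.

## 5 Extensions to Nested Specifications

PCTL\* state formulas are built from literals and Boolean constants using $\wedge$, $\vee$, $\mathbb P_{\ge p}[\psi]$ and, for $p<1$, $\mathbb P_{>p}[\psi]$. Path formulas $\psi$ are built from state formulas using $\wedge$, $\vee$, next $\mathsf X$, until $\mathsf U$ and release $\mathsf R$. Negations and upper bounds are removed by duality. In PCTL, each $\psi$ is a single temporal operator applied to state formulas. A policy satisfies $\varphi$ if its Markov chain does so at $v_0$.

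The *relaxation* $\varphi^\epsilon$ replaces every $\mathbb P_{\ge p}$ and $\mathbb P_{>p}$ with $p<1$ by $\mathbb P_{\ge p-\epsilon}$. It leaves $\mathbb P_{\ge1}$ unchanged.

**Theorem 8.** *Given $\mathcal M$, a PCTL\* formula $\varphi$ and $\epsilon$, an algorithm either returns a policy with at most $N(\epsilon)$ nodes that satisfies $\varphi^\epsilon$, or correctly reports that no policy satisfies $\varphi$. Here $|\Gamma|\le2^{|\varphi|}$, with $n=O(|\varphi|)$ for PCTL and $n=2^{2^{O(|\varphi|)}}$ for PCTL\*. The running time is polynomial in the input size and $N(\epsilon)$.*

*If the report need only exclude finite policies, the operators $\mathbb P_{>0}$ can also be left unchanged.*

**Corollary 9.** *If a PCTL\* formula $\varphi$ has a countable Markov chain model, then $\varphi^\epsilon$ has a finite model of computably bounded size. It is decidable to distinguish "$\varphi$ is satisfiable" from "$\varphi^\epsilon$ is unsatisfiable". For PCTL this is in EXPTIME with $\epsilon$ in binary, and it is EXPTIME-hard for every fixed $\epsilon<1/2$.*

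**Discussion.** The first part of Theorem 8 cannot retain $\mathbb P_{>0}$. The formula $\mathbb P_{\ge1/2}[\mathsf G(\neg\mathsf a\wedge\mathbb P_{>0}[\mathsf F\mathsf a])]$ is satisfied by an infinite ray that exits to $\mathsf a$ with small summable probabilities. In every finite chain, its outer path formula has probability zero.

A negative answer in Theorem 8 covers all history-dependent policies. A returned policy may update its memory at random, and nested operators are evaluated given that memory. We do not claim the result for the convention that conditions nested operators on the state-action history alone. This distinction does not affect Problem (C-Always) or satisfiability.

## 6 Concluding Remarks

Probabilistic ω-regular requirements can be imposed after every history, and nested, without losing finite memory or decidability, provided that thresholds below one carry a tolerance. For a fixed specification, planning is then polynomial in the MDP and the inverse tolerance. We have not optimised the exponents, and our algorithms are not intended to be practical. The optimal dependence on $n$ remains open, as does nested synthesis with deterministic memory updates.

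## References

C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

P. Baumgartner, S. Thiébaux, and F. Trevizan. Tableaux for policy synthesis for MDPs with PCTL\* constraints. arXiv:1706.10102, 2018.

N. Bertrand, J. Fearnley, and S. Schewe. Bounded satisfiability for PCTL. In *CSL*, 2012.

B. Bordais, D. Busatto-Gaston, S. Guha, and J.-F. Raskin. Strategy synthesis for global window PCTL. arXiv:2204.14107, 2022.

T. Brázdil, V. Brožek, V. Forejt, and A. Kučera. Stochastic games with branching-time winning objectives. In *LICS*, 2006.

T. Brázdil, V. Forejt, J. Křetínský, and A. Kučera. The satisfiability problem for probabilistic CTL. In *LICS*, 2008.

A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *J. ACM*, 1981.

T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. On stochastic games with multiple objectives. In *MFCS*, 2013.

M. Chodil and A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. Preprint, 2024.

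C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 1995.

K. Etessami, M. Kwiatkowska, M. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *LMCS*, 2008.

M. Fischer and R. Ladner. Propositional dynamic logic of regular programs. *JCSS*, 1979.

V. Forejt, M. Kwiatkowska, G. Norman, D. Parker, and H. Qu. Quantitative multi-objective verification for probabilistic systems. In *TACAS*, 2011.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

Y. Gurevich and L. Harrington. Trees, automata, and games. In *STOC*, 1982.

H. Hansson and B. Jonsson. A logic for reasoning about time and reliability. *Formal Aspects of Computing*, 1994.

S. R. Kosaraju and G. Sullivan. Detecting cycles in dynamic graphs in polynomial time. In *STOC*, 1988.

G. Ohlmann, E. Hamel-De le Court, and F. Belardinelli. Synthesis of safety specifications for probabilistic systems. Preprint, 2025.

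N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS*, 2007.

E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoretical Probability*, 2003.

D. Wagner, L. Witzman, and L. Ong. Constrained reinforcement learning beyond rewards via ω-regular specifications. See also arXiv:2511.19849.

C. Yang, M. Littman, and M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. In *IJCAI*, 2022.

H. Zhang, Y. Cheng, and V. Conitzer. Planning with participation constraints. In *AAAI*, 2022.

# Supplementary Materials

## 7 Supplementary Materials for Section 3

A *commitment* is a partial map $\kappa:Q\rightharpoonup\{0,\dots,n\}$. States in its domain are *committed*. A word *honours* $\kappa$ if, for each committed $q$, the run from $q$ never sees a priority above $\kappa(q)$ and sees $\kappa(q)$ infinitely often.

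### 7.1 Finite Shadows

**Lemma 10.** *Every policy has a finite $\epsilon$-shadow.*

*Proof.* Put $\beta:=\epsilon/5$, and let $p_{\min}$ be the least positive transition probability of $\mathcal M$. Let $f(v,\kappa)$ be the probability that the word from $v$ does not honour $\kappa$.

If $f(v,\kappa)<1$, then $\Omega(q)\le\kappa(q)$ for all committed $q$, and $\kappa'(q\cdot o(v)):=\kappa(q)$ is a well-defined commitment. Moreover,

$$f(v,\kappa)=\sum_{v'}K(v,v')f(v',\kappa').\tag{2}$$

*Representatives.* Partition $[0,1]$ into $\{0\}$, $\{1\}$ and finitely many intervals of length at most $\beta$. The *kind* of $(v,\kappa)$ consists of $o(v)$, $\kappa$, and the part containing $x_v(q)$ for each $q$. A kind is *tight* if the infimum of $f$ over its pairs is zero.

There are finitely many kinds. Hence there is $\theta_0\in(0,\beta]$ such that every pair with $f\le\theta_0$ has a tight kind. Put

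$$\theta_1:=\beta\theta_0p_{\min}/4,\qquad\theta_2:=\beta\theta_1/3.$$

For each tight kind, choose a representative pair with $f\le\theta_2$. Let $(v_0,\emptyset)$ represent its own kind.

*Phases.* From a representative $(v,\kappa)$, follow $\pi$ along a path $u_0=v,u_1,\dots$, updating the commitment as above. Write $\kappa_t$ for the commitment and $f_t:=f(u_t,\kappa_t)$. The *phase* ends at the first time $\tau$ with $f_\tau>\theta_1$, or at time $T$ if there is no earlier such time.

Call the phase *successful* if $\tau=T$ and, for the word $w=o(u_0)\cdots o(u_{T-1})$:

- (a) the run from each $q\in\operatorname{dom}\kappa$ sees priority $\kappa(q)$ before time $T$;
- (b) some commitment $\kappa^+\supseteq\kappa_T$ is defined on all of $Q\cdot w$ and has $f(u_T,\kappa^+)\le\theta_0$.

On almost every path honouring $\kappa$, both conditions hold for all large $T$. This is immediate for (a). For (b), take $d:Q\to\{0,\dots,n\}$ and $t_0\in\mathbb N$. Let $E$ be the event that each run from $q$ has limit priority $d(q)$ and sees no larger priority from time $t_0$ on. Countably many such events cover all paths.

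By Lévy's zero–one law, $\mathbb P[E\mid u_0,\dots,u_T]\to1$ almost surely on $E$. For $T\ge t_0$, the commitment $\kappa^+(q\cdot w):=d(q)$ is well defined on $E$, since merged runs have equal limit priorities. It extends $\kappa_T$ if the path honours $\kappa$. Finally, $f(u_T,\kappa^+)\le1-\mathbb P[E\mid u_0,\dots,u_T]$, which gives (b).

By (2) and the maximal inequality, $f_t$ ever exceeds $\theta_1$ with probability at most $\theta_2/\theta_1$. The commitment $\kappa$ is dishonoured with probability at most $\theta_2$. We can therefore fix one $T$ for which the phase from every representative succeeds with probability at least $1-\beta$.

*Pruning.* At a time $t<\tau$, choose a finite set of successors of $u_t$ with total probability at least $1-\theta_1/(\theta_0T)$. Call a successor *good* if it lies in this set and gives $f_{t+1}\le\theta_0$. The other successors have total probability

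$$\mu_t\le2\theta_1/\theta_0<p_{\min}.$$

Call an action *safe* if each MDP state it can reach is the state of some good successor. An unsafe action leads with probability at least $p_{\min}$ to a state that has no good successor. So unsafe actions have $\alpha_{u_t}$-probability at most $\mu_t/p_{\min}<1$.

Modify the step as follows. Draw the action from $\alpha_{u_t}$ conditioned on being safe. After observing $s'$, draw the successor conditioned on being good and having state $s'$. This changes the step by at most $2\mu_t/p_{\min}$ in total variation.

From any point of a phase, the modified and original continuations can thus be coupled so that they differ before the phase is over with probability at most

$$\frac2{p_{\min}}\,\mathbb E\Big[\sum_{t<\tau}\mu_t\Big]\le\frac2{p_{\min}}\Big(\mathbb P[f_\tau>\theta_0]+\frac{\theta_1}{\theta_0}\Big)\le\frac{4\theta_1}{p_{\min}\theta_0}=\beta.\tag{3}$$

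Here the sum runs over the remaining steps of the original continuation, and the second inequality uses (2).

*The new policy.* Its nodes are a representative together with an unfinished path of its modified phase. The map $h$ returns the last node of that path.

When a phase ends, move to the start of the phase of the representative of the kind of $(u_\tau,\kappa^+)$ if it succeeded, and of $(u_\tau,\kappa_\tau)$ otherwise. These kinds are tight, and the move preserves $o$. We obtain a finite policy $\pi'$, started at $(v_0,\emptyset)$.

Each phase succeeds with conditional probability at least $1-2\beta$, so infinitely many succeed almost surely. Commitments are never withdrawn, and $f<1$ at every node. By (a), a run committed to $d$ therefore has limit priority $d$ almost surely. By (b), every run is eventually committed.

*Values.* At the start of a phase, with probability at least $1-2\beta$ the coupled paths agree and succeed. The run is then committed to some $d$, and its acceptance probability under $\pi'$ is $\mathbf 1_{\{d\text{ even}\}}$. Under $\pi$, it is within $\theta_0\le\beta$ of that number. Optional stopping in (1) bounds the error at the start of a phase by $3\beta$.

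At any other node, (3) adds $\beta$ and the move to a representative adds another $\beta$. The error is thus at most $5\beta=\epsilon$.

Finally, a value $x_{h(u)}(q)\in\{0,1\}$ is preserved along transitions of $\pi$ and by moves to representatives. Since $f<1$, the priority to which this run is eventually committed has the matching parity. So $x'_u(q)=x_{h(u)}(q)$. ∎

### 7.2 Labels and Certificates

Put $\epsilon_0:=1/\lceil4n/\epsilon\rceil$. A *cell* is $\{0\}$, $\{1\}$, or a *fractional* cell $[t\epsilon_0,(t+1)\epsilon_0]\subseteq[0,1]$ with $t$ an integer. Assign to each number in $(0,1)$ one fractional cell containing it, and to 0 and 1 their singletons.

**Shapes.** A *shape* is a tuple $(o,\kappa,C,\lambda^-)$ consisting of a letter $o\in\Sigma$, a commitment $\kappa$, cells $C=(C_q)_{q\in Q}$, and an *incoming list* $\lambda^-\in Q^n$. For committed $q$, we require $\Omega(q)\le\kappa(q)$ and $C_q=\{\mathbf 1_{\{\kappa(q)\text{ even}\}}\}$. The number $D$ of shapes is $|\Sigma|(n/\epsilon)^{O(n)}$.

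Position $j$ is *kept* if $\lambda^-_j$ is uncommitted and does not occur earlier in $\lambda^-$. The shape's *list* $\lambda$ is the permutation of $Q$ that begins with the kept entries, in order, and continues with the other states in a fixed order. Its *rank* $r$ is the first position that is not kept, or $n+1$ if all are kept. Directly from these definitions:

- **(R1)** If $j<r$, then $\lambda^-_j=\lambda_j$.
- **(R2)** Either $\lambda^-_j$ is committed, or it equals $\lambda_{j'}$ for some $j'\le j$. In the latter case, $j'<j$ if $r\le j$.

A shape $(o',\kappa',C',\lambda'^-)$ *may follow* $(o,\kappa,C,\lambda^-)$ if:

- $\lambda'^-_j=\lambda_j\cdot o$ for all $j$;
- $\kappa'(q\cdot o)=\kappa(q)$ whenever $q\in\operatorname{dom}\kappa$;
- $C'_{q\cdot o}=C_q$ whenever $C_q$ is a singleton.

**Labels.** Put

$$\zeta:=\frac{\epsilon_0}{4D},\qquad\eta:=\frac{\epsilon_0\zeta^2}{5n}.$$

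There are three types of *frames*:

- a shape of rank 1, which has *level* 1;
- an *anchored* frame, consisting of a shape of rank $i\ge2$ and an anchor $z\in\{0,\eta,\dots,1\}^{i-1}$, which has level $2i-2$;
- a *plain* frame, consisting of a shape of rank $i\ge2$ alone, which has level $2i-1$.

A *label* is a sequence of frames with strictly increasing levels, beginning at level 1, in which each plain frame directly follows an anchored frame of the same rank. A label inherits its shape, rank, level and type from its last frame. Write $c|k$ for the prefix of $c$ formed by its frames of level at most $k$. The number of labels is at most

$$\big(1+D(1+1/\eta)^n\big)^{2n+1}=|\Sigma|^{O(n^2)}(n/\epsilon)^{O(n^3)}.\tag{4}$$

Let $c'$ have level $k$. There is an *edge* $c\to c'$ if:

1. the shape of $c'$ may follow that of $c$;
2. $c'$ consists of $c|(k-1)$ and one further frame;
3. if $k$ is even and $c$ has a frame of level $k$, its anchor differs from the last anchor of $c'$ by at least $\zeta$ in some coordinate.

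The *box* of $c$ consists of the vectors $y\in\prod_qC_q$ that satisfy the following further bounds when $c$ has rank $i\ge2$. With $z$ the last anchor in $c$, for all $j<i$,

$$y(\lambda_j)-z_j\in\begin{cases}[0,\eta]&\text{if }c\text{ is anchored},\\ [-2\zeta,2\zeta]&\text{if }c\text{ is plain}.\end{cases}$$

**Flows.** Introduce variables $F(c,c')\ge0$ and $G(c,c')\in\mathbb R^Q$ for edges, and $\alpha(c,a)\ge0$ for enabled actions. Write $\sigma(c)$ for the MDP state in $o(c)$, and put

$$m(c):=\sum_{c'}F(c,c'),\qquad H(c)(q):=\sum_{c'}G(c,c')(q\cdot o(c)).$$

Consider the following homogeneous linear constraints.

- **(F1)** $\sum_{c':\sigma(c')=s'}F(c,c')=\sum_a\alpha(c,a)P(s'\mid\sigma(c),a)$ for all $c$ and $s'$.
- **(F2)** $G(c,c')\in F(c,c')\,\mathrm{Box}(c')$ and $H(c)\in m(c)\,\mathrm{Box}(c)$, meaning that the bounds defining each box are multiplied by the indicated weight.
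- **(F3)** If $c'$ has level above 1, then $\sum_cF(c,c')=m(c')$ and $\sum_cG(c,c')=H(c')$.

The *support* of a solution consists of the labels with $m>0$. Reachability refers to edges with $F>0$. For pairs $(c,q)$, it refers to the moves $(c,q)\to(c',q\cdot o(c))$ along these edges.

**Definition 11.** A *certificate* is a solution of (F1)–(F3) satisfying:

- **(G1)** Every edge with $F>0$ ends in the support.
- **(G2)** Every label in the support can reach a label of level 1.
- **(G3)** Let $c$ be in the support. If $q$ is committed to $d$ at $c$, then $(c,q)$ can reach a pair whose automaton state has priority $d$. If $C_q$ is fractional at $c$, then $(c,q)$ can reach both a pair with cell $\{0\}$ and a pair with cell $\{1\}$.

By (F1) and (G1), the kernel $F(c,c')/m(c)$ on the support defines a policy from any label with state $s_0$.

### 7.3 From Policies to Certificates

**Lemma 12.** *Every finite policy $\pi$ has a certificate in which each label of the support carries the letter $o(v)$ and the cells of $x_v$ for some node $v$ of $\pi$. One such label corresponds to $v_0$.*

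*Proof.* Let $\kappa_v$ be the largest commitment honoured almost surely from $v$. If $(v,q)$ lies in a bottom strongly connected component of the product of $\pi$ and the automaton, then $q\in\operatorname{dom}\kappa_v$. So every run is eventually committed, almost surely.

Along a path of $\pi$, generate labels as follows. The shape at $v$ uses $o(v)$, $\kappa_v$ and the cells of $x_v$. At $v_0$, take $\lambda^-=(\top,\dots,\top)$, which gives rank 1. Later incoming lists are determined by the preceding shape.

Suppose that the current label is $c$, and that the next node $v'$ has a shape of rank $i$ with list $\lambda$. If $i=1$, the next label is this single frame. Otherwise, round $(x_{v'}(\lambda_j))_{j<i}$ down to the $\eta$-grid, obtaining $z'$.

- If $c$ has a frame of level $2i-2$ whose anchor $z$ satisfies $\|z-z'\|_\infty<\zeta$, append the plain frame to $c|(2i-2)$.
- Otherwise, append the frame with anchor $z'$ to $c|(2i-3)$.

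In each case $c\to c'$ is an edge and $x_{v'}\in\mathrm{Box}(c')$, where $c'$ is the new label.

The reachable pairs $(v,c)$ form a finite Markov chain. It visits level 1 infinitely often almost surely, since otherwise the run in position 1 would stay uncommitted forever.

Start one copy of this chain at each reachable pair of level 1, and stop it just before its next visit to level 1. Let $w(v,c)$ be the total expected number of visits to $(v,c)$. These weights are finite and positive on all reachable pairs. At pairs of level above 1, the incoming weight equals $w$.

Summing over the transitions $(v,c)\to(v',c')$ with the given labels, define

$$F(c,c'):=\sum w(v,c)K(v,v'),\qquad G(c,c'):=\sum w(v,c)K(v,v')\,x_{v'}.$$

Also put $\alpha(c,a):=\sum_vw(v,c)\alpha_v(a)$. Equation (1) gives $H(c)=\sum_vw(v,c)x_v$, and (F1)–(F3) follow.

Every path of the chain of pairs projects to a path with positive flow. This gives (G1) and (G2). It also gives (G3), since a run with acceptance probability in $(0,1)$ can reach both an accepting and a rejecting bottom component. ∎

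### 7.4 From Certificates to Policies

**Lemma 13.** *Let $x'$ denote the values of the Markov chain defined by a certificate. For each label $c$ in the support, with cells $C$, and each $q$:*

1. *$x'_c(q)=0$ if and only if $C_q=\{0\}$, and $x'_c(q)=1$ if and only if $C_q=\{1\}$;*
2. *$|x'_c(q)-y|\le\epsilon$ for all $y\in C_q$.*

*Proof.* A committed run stays committed to the same priority and never exceeds it. By (G3) and finiteness, it sees that priority infinitely often almost surely.

By (R2), the position of an uncommitted run never increases, and it strictly decreases at every label of level 1. Such labels recur almost surely by (G2), so every run is eventually committed. Singleton cells are preserved along edges. Together with (G3), this proves part 1.

For part 2, define

$$\mathrm{err}(c,q):=\max_{y\in\mathrm{Box}(c)}|x'_c(q)-y(q)|.$$

This is zero for committed states. Let $U_i$ be the maximum of $\mathrm{err}(c,\lambda_j(c))$ over support labels of rank at most $i$ and positions $j\le i$. Let $W_i$ be the same maximum over positions $j<i$, with $W_1:=0$. We will prove

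$$U_i\le W_i+\epsilon_0\quad(1\le i\le n),\qquad W_i\le U_{i-1}+2\epsilon_0\quad(2\le i\le n+1).\tag{5}$$

These give $W_{n+1}\le3n\epsilon_0$, which covers all labels and all states. Each box lies inside its cells, which have width at most $\epsilon_0$. Part 2 follows, since $(3n+1)\epsilon_0\le\epsilon$.

*Contraction.* Abbreviate

$$X^j(c):=x'_c(\lambda_j(c)),\qquad X^j_-(c):=x'_c(\lambda^-_j(c)),$$

$$H^j(c):=H(c)(\lambda_j(c)),\qquad G^j(c,c'):=G(c,c')(\lambda^-_j(c')).$$

Fix a level $k$ and a position $j$ such that all labels of level above $k$ have rank above $j$. For labels $b,c'$ of level at most $k$, put

$$F_k(b,c'):=\sum_{c:\ c|k=b}F(c,c'),\qquad G_k^j(b,c'):=\sum_{c:\ c|k=b}G^j(c,c').$$

Then

$$\begin{aligned}m(b)&=\sum_{c'}F_k(b,c'),\\ m(b)X^j(b)&=\sum_{c'}F_k(b,c')X^j_-(c'),\\ H^j(b)&=\sum_{c'}G_k^j(b,c').\end{aligned}\tag{6}$$

To see this, note that the analogous one-step identities hold at every label, by (1) and the definitions of $m$ and $H$. Sum them over all $c$ with $c|k=b$. An edge into a label of level above $k$ preserves the prefix $c|k$, and at such a label $\lambda^-_j=\lambda_j$ by (R1). Hence (F3) cancels all terms for labels of level above $k$, leaving (6).

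By (F2), whenever $F_k(b,c')>0$, the ratio $G_k^j(b,c')/F_k(b,c')$ is the $\lambda^-_j(c')$-coordinate of a point of $\mathrm{Box}(c')$. By (G2), every support label of level at most $k$ can reach level 1 along edges with $F_k>0$.

*Step 1: position $i$ at labels of rank at most $i$.* Take $k=2i-1$ and $j=i$. At every $c'$ in (6), property (R2) shows that $\lambda^-_i(c')$ is committed or occupies a position below $i$. Thus

$$|F_k(b,c')X^i_-(c')-G^i_k(b,c')|\le F_k(b,c')\,W_i.$$

Summing over $c'$ gives $|X^i(b)-H^i(b)/m(b)|\le W_i$. Since $H(b)/m(b)$ lies in the box of $b$, the first inequality of (5) follows.

*Step 2: anchored labels of rank $i$.* Take $k=2i-2$ and consider all positions $j<i$ together. Run the chain $F_k/m$ from an anchored label $b_0$ of rank $i$, until the first time $\tau$ at which it enters a label of rank below $i$. By (G2), $\mathbb E\tau<\infty$.

For $t<\tau$, let $Y_t\in[0,1]^{i-1}$ be the last anchor of $b_t$. At the exit, put

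$$Y^j_\tau:=\frac{G^j_k(b_{\tau-1},b_\tau)}{F_k(b_{\tau-1},b_\tau)}.$$

By (6) and the definition of anchored boxes, each coordinate of the conditional drift of $Y$ lies in $[-\eta,\eta]$. By the third condition on edges, every step other than the exit moves $Y$ by at least $\zeta$. Summing the expected increments of $\|Y_t\|_2^2$ gives

$$n\ge\zeta^2(\mathbb E\tau-1)-2n\eta\,\mathbb E\tau.$$

Since $2n\eta\le\zeta^2/2$, we obtain $\mathbb E\tau\le4n/\zeta^2$. Consequently,

$$|\mathbb EY^j_\tau-Y^j_0|\le4n\eta/\zeta^2.$$

Equation (6) and (R1) give $X^j(b_0)=\mathbb EX^j_-(b_\tau)$. Property (R2) gives $|X^j_-(b_\tau)-Y^j_\tau|\le U_{i-1}$. Hence

$$\mathrm{err}(b_0,\lambda_j(b_0))\le U_{i-1}+\frac{4n\eta}{\zeta^2}+\eta\le U_{i-1}+\epsilon_0=:E.$$

*Step 3: plain labels of rank $i$.* Take $k=2i-1$ and fix $j<i$. Fix an anchored label of rank $i$, with last anchor $z$. Let $\mathcal N$ be the set of support labels obtained by appending one plain frame of rank $i$ to it. Then $|\mathcal N|\le D$.

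For $c\in\mathcal N$, put $u(c):=X^j(c)-z_j$. Define the signed flow

$$\Xi(b,c'):=F_k(b,c')X^j_-(c')-G_k^j(b,c').$$

By (F3), (R1) and (6), both $F_k$ and $\Xi$ are conserved at every label of $\mathcal N$. On edges with $F_k>0$, we have two bounds.

- On an edge into $c'\in\mathcal N$, the plain box gives $|\Xi/F_k-u(c')|\le2\zeta$.
- An edge leaving $\mathcal N$ enters a label that is anchored of rank $i$ or has rank below $i$. Step 2 and (R2) give $|\Xi/F_k|\le E$ there.

Let $t$ be a value of $u$, and let $t^-$ be the next smaller value, or $-\infty$ if there is none. Consider the set $\mathcal B:=\{c\in\mathcal N:u(c)\ge t\}$.

The total $F_k$-flow entering $\mathcal B$ equals the total leaving it, and this is positive by (G2). The totals of $\Xi$ also agree. On entering edges, $\Xi/F_k\ge t-2\zeta$. On leaving edges, $\Xi/F_k\le\max\{t^-+2\zeta,E\}$. Therefore

$$t\le\max\{t^-+4\zeta,\ E+2\zeta\}.$$

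There are at most $D$ values, so $\max u\le E+(4D-2)\zeta$. The same argument applies to $-u$. Adding the radius $2\zeta$ of the plain box gives

$$\mathrm{err}(c,\lambda_j(c))\le E+4D\zeta=U_{i-1}+2\epsilon_0\qquad(c\in\mathcal N).$$

Labels of rank below $i$ have error at most $U_{i-1}$ in positions below $i$. This completes the proof of (5). ∎

### 7.5 Computing Certificates

**Lemma 14.** *Given a set $\Lambda_0$ of admissible labels, one can compute a certificate supported in $\Lambda_0$ whose support contains that of every other such certificate. The time is polynomial in the size of $\mathcal M$ and the bound (4).*

*Proof.* Given $\Lambda_t$, restrict (F1)–(F3) to edges with both ends in $\Lambda_t$. The solutions form a polyhedral cone. For each edge, test by linear programming whether some solution has $F\ge1$ on it. Adding the solutions found gives a solution whose set of positive edges is largest.

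Let $\Lambda_{t+1}$ consist of the labels that have positive mass and satisfy (G2) and (G3) in this solution. Repeat until $\Lambda_{t+1}=\Lambda_t$. The last solution is then a certificate, possibly with empty support.

Reachability is monotone in the set of positive edges. By induction, the support of every certificate supported in $\Lambda_0$ is therefore contained in every $\Lambda_t$. There are at most $|\Lambda_0|+1$ rounds, each taking polynomial time. ∎

### 7.6 Proofs of Theorems 5 and 6

Use certificates with tolerance $\epsilon/2$, and let $N(\epsilon)$ be the corresponding bound (4).

*Proof of Theorem 5.* By Lemma 10, $\pi$ has a finite $\epsilon/2$-shadow $\pi_1$. Apply Lemma 12 to $\pi_1$, and start the resulting chain at the label of its initial node. Map each label to a corresponding node of $\pi_1$. By Lemma 13, this is an $\epsilon/2$-shadow of $\pi_1$. Composing the two maps proves the theorem. ∎

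*Proof of Theorem 6.* Let $q_i$ be the initial automaton state for $L_i$. Admit a label with state $s$ if, for every $i\ge1$, its cell $C_{q_i}$ contains a number at least $p_i(s)-\epsilon/2$, and equals $\{1\}$ when $p_i(s)=1$.

Apply Lemma 14. If no support label has state $s_0$, report infeasibility. Otherwise, start the chain at such a label whose cell $C_{q_0}$ has the largest upper endpoint. By Lemma 13, the returned policy satisfies the first condition of Definition 2.

Now let $\pi$ be any feasible policy. Lemmas 10 and 12 give a certificate using only admissible labels. Its initial label has a cell $C_{q_0}$ containing a number at least $x_{v_0}(q_0)-\epsilon/2$, and this label belongs to the computed support. Hence infeasibility is not reported, and by Lemma 13 the returned objective value is at least $x_{v_0}(q_0)-\epsilon$. ∎

## 8 Supplementary Materials for Section 4

*Proof of Theorem 7.* Put $N:=N(\epsilon/4)$ and $\xi:=\epsilon/(16Nn)$. By multiplicative Chernoff bounds and a union bound, the stated number of samples ensures the following with probability at least $1-\delta$. The kernels $P$ and $\widehat P$ have the same support, and corresponding positive entries differ by a factor of at most $1+\xi$. Assume this event.

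Transfer a policy with at most $N$ nodes between the two MDPs by keeping its action distributions and its memory updates given the next state. Each transition probability of its chain changes by a factor of at most $1+\xi$.

Its product with the automaton has at most $Nn$ states, and the bottom components are unchanged. We use the spanning-forest formula for hitting probabilities (Freidlin & Wentzell, 2012, Ch. 6, §3; see also Solan, 2003). It expresses the probability of reaching an accepting bottom component as a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $Nn$.

Every value therefore changes by a factor of at most $(1+\xi)^{2Nn}\le1+\epsilon/4$, and hence by at most $\epsilon/4$. The values 0 and 1 are preserved, because they depend only on the support.

Let $\pi$ be feasible for $\mathcal M$. Take an $\epsilon/4$-shadow with at most $N$ nodes and transfer it to $\widehat{\mathcal M}$. It satisfies the lowered thresholds and loses at most $\epsilon/2$ in the objective. Planning loses a further $\epsilon/4$, and transferring the result back loses another $\epsilon/4$. Thresholds equal to 1 are preserved throughout. ∎

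## 9 Supplementary Materials for Section 5

*Proof of Theorem 8.* Let $\Theta$ be the set of subformulas of $\varphi$ that begin with a probability operator, and take $\Gamma:=2^\Theta$. Evaluate a state formula on a letter $(s,\chi)$ by reading its literals from $s$ and treating an outermost probability subformula as true exactly when it belongs to $\chi$.

The path formula of each $\theta\in\Theta$ then defines an LTL property over $\Sigma$. Let $q_\theta$ be the initial state of a deterministic parity automaton for it. In PCTL, each automaton has constant size. In general, doubly exponential size suffices (Piterman, 2007).

Use certificates with tolerance $\epsilon/2$. Admit a label of colour $\chi$ if, for each $\theta\in\chi$ with threshold $p$, the cell $C_{q_\theta}$ contains a number at least $p-\epsilon/2$, and equals $\{1\}$ when $p=1$. Apply Lemma 14, and look for a support label with state $s_0$ whose letter makes $\varphi$ true.

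Suppose that some policy satisfies $\varphi$. Colour each node by the members of $\Theta$ that hold there. Lemmas 10 and 12 give an admissible certificate containing a suitable initial label, so the algorithm finds one.

Conversely, we claim that $\theta^\epsilon$ holds at every support label whose colour contains $\theta$. Proceed by induction on nesting depth. By Lemma 13, the coloured path formula of $\theta$ has probability at least $p-\epsilon$, and probability 1 if $p=1$. Path formulas are monotone in their state subformulas. By the induction hypothesis, each path satisfying the coloured formula thus satisfies its relaxation. This proves the claim, and hence $\varphi^\epsilon$ holds at the chosen initial label.

For the final assertion, also require $C_{q_\theta}\ne\{0\}$ when $\theta\in\chi$ begins with $\mathbb P_{>0}$. For a finite policy, Lemma 12 applies directly and meets this requirement. Part 1 of Lemma 13 gives positivity in the returned policy. ∎

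*Proof of Corollary 9.* Take the MDP whose states are all valuations of the propositions in $\varphi$, and whose actions choose the next state deterministically. Every countable labelled Markov chain, restricted to its reachable part, is a policy of this MDP for a suitable initial state. Apply Theorem 8 to each initial state. For PCTL, $\log N(\epsilon)$ is polynomial in $|\varphi|$ and $\log(1/\epsilon)$, which gives membership in EXPTIME.

For hardness, we adapt the encoding of Fischer & Ladner (1979). Acceptance by alternating linear-space machines is EXPTIME-hard (Chandra et al., 1981). Assume that all computations halt, that each configuration has two possibly equal successors, and that halting configurations are their own successors.

Use propositions to describe a configuration, with the control state stored in the scanned cell. One further proposition $\mathsf d$ records which transition was just taken. Let $\varphi$ assert the initial configuration and $\mathbb P_{\ge1}[\mathsf G\,\chi]$, where $\chi$ states:

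1. the node describes a configuration that is not rejecting;
2. for each tape cell and each content of its neighbourhood, that content implies $\mathbb P_{\ge1}[\mathsf X\,\gamma]$, where $\gamma$ prescribes the cell's new content according to $\mathsf d$;
3. at universal configurations, $\mathbb P_{\ge1/2}[\mathsf X\mathsf d]\wedge\mathbb P_{\ge1/2}[\mathsf X\neg\mathsf d]$.

This formula has polynomial size, and an accepting computation tree gives a model of it. Relaxation changes only the third clause, which for $\epsilon<1/2$ still forces both successors to occur. Every model of $\varphi^\epsilon$ therefore contains an accepting computation tree. ∎
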